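\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{known}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\maxn}{\operatorname{max}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\relu}{\sigma}
\newcommand{\one}{\mathbf 1}
\newcommand{\W}{\mathcal W}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1 (#2).}\enspace\ignorespaces}

\title{EXPONENTIAL WIDTH SUFFICES: THE INTERVAL NET}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network with two hidden layers can compute the maximum of $N$ inputs exactly. The Caterpillar Net of \citet{Z} does so with widths $O(N^2)$ and $2^{O(N\log N)}$. We construct the \emph{Interval Net}, which has the same first layer, at most $12^N$ neurons in the second, and explicit rational weights. We also prove that $2^{\Omega(N)}$ second-layer neurons are necessary whenever each first-layer neuron reads at most two inputs, as it does in both constructions. The optimal second-layer width in this class is therefore $2^{\Theta(N)}$. For a first layer with arbitrary weights and arbitrary width, we prove that the second layer needs at least $\sqrt{N+1}-1$ neurons.
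\end{abstract}

\section{Introduction}

How wide must a ReLU network with two hidden layers be in order to represent a given continuous piecewise linear (CPWL) function? The basic case is
\begin{align}
 \maxn_N(x):=\max_{i\in[N]}x_i,\qquad [N]:=\{1,\ldots,N\},
\end{align}
because all other CPWL functions can be assembled from it.

\begin{known}[\citealp{WS}]
Every CPWL function $\R^d\to\R$ with finitely many pieces is a finite sum of functions $\pm\maxn_{d+1}\circ A$, where each $A:\R^d\to\R^{d+1}$ is affine.
\end{known}

\citet{HBDS} conjectured that $\maxn_N$ requires $\lceil\log_2N\rceil$ hidden layers. Two hidden layers were then shown to suffice for $N=5$ by \citet{BBHSY}, for $N\leq8$ by \citet{WB}, and for $N\leq12$ by \citet{R}. \citet{BHRSY} proved that they suffice for every $N$, and they report a concurrent proof by Tallavarjula and Rastegar with a construction similar to their own. The smallest general construction of which we are aware is the Caterpillar Net.

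\begin{known}[{\citealp[Theorem~2]{Z}}]
For $N\geq3$, the function $\maxn_N$ has a two-hidden-layer ReLU representation of widths $h_1=\binom N2+N+1$ and $h_2=2^{O(N\log N)}$.
\end{known}

The first of these widths has the optimal order, by lower bounds of \citet{S} and of Lu; see the conclusion of \citet{Z}. That conclusion poses two problems about the second width, and they are our two aims:
\begin{enumerate}
\item Find a smaller exact representation.
\item Prove lower bounds on $h_2$ that grow with $N$.
\end{enumerate}

Let $\relu(t):=\max(0,t)$. A network of widths $(h_1,h_2)$ is a function
\begin{align}\label{eq:network}
 x\longmapsto w_3^\top\relu\bigl(W_2\relu(W_1x+b_1)+b_2\bigr)+b_3,
 \qquad W_1\in\R^{h_1\times N},\quad W_2\in\R^{h_2\times h_1},
\end{align}
with real weights and biases. It \emph{computes} $\maxn_N$ if the two functions agree on $\R^N$. We call the network \emph{pairwise} if each row of $W_1$ has at most two nonzero entries. No condition is placed on $h_1$ or on $W_2$. The networks of \citet{R}, \citet{WB} and \citet{Z} are pairwise.

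\begin{theorem}[Interval Net]\label{thm:main}
For every $N\geq2$, there is a pairwise network with rational weights that computes $\maxn_N$ and has widths
\begin{align}
 h_1=\binom N2+N+1,\qquad h_2\leq12^N.
\end{align}
\end{theorem}

\begin{theorem}[Pairwise lower bound]\label{thm:pairwise}
Every pairwise network computing $\maxn_N$ satisfies
\begin{align}
 h_2\geq\tfrac16\exp\bigl(2^{-17}\lfloor N/24\rfloor\bigr).
\end{align}
Hence the least second-layer width of such a network is $2^{\Theta(N)}$.
\end{theorem}

\begin{theorem}[Unrestricted lower bound]\label{thm:general}
Every network~\eqref{eq:network} computing $\maxn_N$ satisfies $h_2\geq\sqrt{N+1}-1$, whatever the value of $h_1$.
\end{theorem}

\noindent\textit{Remark (earlier obstructions).} The depth lower bound of \citet{GHL} concerns networks in which all neurons break only along the hyperplanes $x_i=x_j$. In Theorem~\ref{thm:pairwise}, second-layer neurons may break elsewhere and cancel one another. \citet{R} show by a dimension argument that some neuron in their ansatz must combine linearly many pairwise maxima. This concerns the size of one neuron rather than the number of neurons. We have not optimized our constants.

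\section{The Interval Net}

The neurons of the Caterpillar Net are indexed by labelled trees together with a state for each edge: omitted, linear, or hinge. We keep this form of neuron, up to signs. The saving comes from the choice of trees. We fix the order $1<\cdots<N$ and use only trees compatible with it.

In a rooted forest $F$, write $b\to c$ if $c$ is the parent of $b$, and let $|F|$ be the number of edges. A \emph{leaf} is a vertex with a parent and no child. Every vertex counts among its own descendants.

\begin{definition}[Interval forest]
A rooted forest on $K\subseteq[N]$ is an \emph{interval forest} if the descendants of each vertex form an interval of the ordered set $K$.
\end{definition}

\begin{definition}[Interval function]\label{def:function}
A \emph{description} is a pair $(G,A)$, where $G$ is obtained from an interval forest on $[N]$ by deleting a set of edges, and $A$ is a nonempty set of leaves of $G$. Its \emph{interval function} is
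\begin{align}\label{eq:unit}
 U_{G,A}(x):=\relu\Bigl(\sum_{\substack{a\to c\text{ in }G\\a\in A}}(x_a-x_c)
 -\sum_{\substack{b\to c\text{ in }G\\b\notin A}}\relu(x_c-x_b)\Bigr).
\end{align}
\end{definition}

\paragraph{The coefficients.}
For $K=\{k_1<\cdots<k_n\}$ and $1\leq i\leq n$, define a formal rational combination of rooted forests on $K$ by
\begin{align}\label{eq:gamma}
\begin{aligned}
 \Gamma(K,k_i):=\frac1n\,O_K+\sum_{r=1}^{n-1}\Bigl(1_{r\geq i}-\frac rn\Bigr)
 \Bigl(&[k_r\to k_{r+1}]\,\Gamma(K\setminus\{k_r\},k_{r+1})\\
 &-[k_{r+1}\to k_r]\,\Gamma(K\setminus\{k_{r+1}\},k_r)\Bigr).
\end{aligned}
\end{align}
Here $O_K$ is the forest without edges, and the linear operator $[b\to c]$ adds $b$ as a leaf with parent $c$. In~\eqref{eq:gamma} the new leaf is adjacent to its parent in the order of $K$. Its insertion extends the descendant intervals that contain the parent and splits none of the others. By induction, only interval forests occur.

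Let $\gamma_{p,F}$ be the coefficient of $F$ in $\Gamma([N],p)$. For a description $(G,A)$, put
\begin{align}\label{eq:coefficients}
 c_{G,A}:=(-1)^{|A|-1}\sum_F(-1)^{|F|-|G|}\gamma_{\min A,F}.
\end{align}
The sum runs over the interval forests $F$ on $[N]$ that contain all edges of $G$ and in which every element of $A$ is a leaf.

\section{Why interval functions give the maximum}

For nonempty $E\subseteq[N]$, let $\bar x_E$ be the mean of the coordinates indexed by $E$.

\begin{theorem}[Interval expansion]\label{thm:expansion}
For every $N\geq2$ and $x\in\R^N$,
\begin{align}\label{eq:expansion}
 \maxn_N(x)=\bar x_{[N]}+\sum_{(G,A)}c_{G,A}\,U_{G,A}(x).
\end{align}
\end{theorem}

We prove an identity between exponentials and then replace the exponential by a ReLU. This replacement is a form of the standard correspondence between Minkowski sums and products in the polytope algebra \citep{M}. It gives exact identities, so no lower-dimensional error has to be corrected.

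\begin{lemma}[Transfer]\label{lem:transfer}
Let $g_1,\ldots,g_n$ be positively homogeneous CPWL functions with $\sum_ic_ie^{g_i}=0$. Then $\sum_ic_i\relu(-g_i)=0$.
\end{lemma}
\begin{proof}
Consider an open cone on which all $g_i$ are linear. Exponentials of distinct linear functions are linearly independent there. Thus the coefficients $c_i$ belonging to any one linear function sum to zero, and the conclusion holds on the cone. Such cones cover a dense set, and continuity gives the rest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
For $A\subsetneq[N]$ put $M_A:=\max_{b\notin A}x_b$. If $A$ is also nonempty, put
\begin{align}
 f_A(x):=\sum_{A\subseteq E\subseteq[N]}(-1)^{|E|-1}\relu(\bar x_E-M_A).
\end{align}
Step~1 writes the maximum in terms of the $f_A$. Step~2 expands a polynomial integral over interval forests. Step~3 turns that expansion into one for $f_A$.

\step{1}{A telescoping identity}
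We claim that
\begin{align}\label{eq:telescoping}
 \maxn_N(x)-\bar x_{[N]}=\sum_{\varnothing\ne A\subsetneq[N]}(-1)^{|A|-1}f_A(x).
\end{align}
Both sides are symmetric, so assume $x_1\geq\cdots\geq x_N$. The right side equals
\begin{align}
 \sum_{E\ne\varnothing}\ \sum_{A\subseteq E,\ A\ne[N]}(-1)^{|E\setminus A|}\relu(\bar x_E-M_A),
\end{align}
since the added terms with $A=\varnothing$ vanish. Fix $E$ and let $e:=\max E$. If $A\subsetneq E\setminus\{e\}$, then an index smaller than $e$ lies outside $A$. Hence $M_A=M_{A\cup\{e\}}$, and these two terms cancel. For $E\ne[N]$, what remains is
\begin{align}
 \relu(\bar x_E-M_E)-\relu(\bar x_E-M_{E\setminus\{e\}}).
\end{align}
This vanishes for the same reason unless $E=\{1,\ldots,e\}$, in which case it equals $x_e-x_{e+1}$. For $E=[N]$, what remains is $-\relu(\bar x_{[N]}-x_N)=x_N-\bar x_{[N]}$. Summing proves~\eqref{eq:telescoping}.

\step{2}{Expand an integral over interval forests}
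For $z\in\R_{\geq0}^N$ and $p\in K\subseteq[N]$, define
\begin{align}
 J(K,p):=\int_0^{\max_{b\in K}z_b}\prod_{b\in K\setminus\{p\}}(z_b-y)\,dy.
\end{align}
(Integrals of a polynomial up to one of its roots also appear in the theory of quasi-invariants; see \citealp{FV}.) The integrands for $p\in K$ sum to minus the derivative of $\prod_{b\in K}(z_b-y)$, and this product vanishes at the upper limit. Therefore
\begin{align}\label{eq:sum}
 \sum_{p\in K}J(K,p)=\prod_{b\in K}z_b.
\end{align}
For distinct $p,q\in K$, the integrand of $J(K,p)-J(K,q)$ is $(z_q-z_p)\prod_{b\in K\setminus\{p,q\}}(z_b-y)$. Deleting the smaller of $z_p,z_q$ does not change the upper limit, so
\begin{align}\label{eq:difference}
 J(K,p)-J(K,q)=\relu(z_q-z_p)\,J(K\setminus\{p\},q)-\relu(z_p-z_q)\,J(K\setminus\{q\},p).
\end{align}
We need~\eqref{eq:difference} only for consecutive elements of $K$, because any numbers $J_1,\ldots,J_n$ satisfy
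\begin{align}
 J_i=\frac1n\sum_{r=1}^nJ_r+\sum_{r=1}^{n-1}\Bigl(1_{r\geq i}-\frac rn\Bigr)(J_r-J_{r+1}).
\end{align}
Substituting~\eqref{eq:sum} and~\eqref{eq:difference} gives the recursion~\eqref{eq:gamma}, with a factor $z_r$ for each root $r$ and a factor $\relu(z_c-z_b)$ for each edge $b\to c$. Induction on $|K|$ yields
\begin{align}\label{eq:forests}
 J([N],p)=\sum_F\gamma_{p,F}\prod_{r\text{ root of }F}z_r\prod_{b\to c\text{ in }F}\relu(z_c-z_b).
\end{align}

\step{3}{Substitute exponentials}
Fix $\varnothing\ne A\subsetneq[N]$ and $p:=\min A$. Set $z_a:=0$ for $a\in A$ and $z_b:=e^{x_b}$ for $b\notin A$, and divide~\eqref{eq:forests} by $e^{x_1+\cdots+x_N}$. After expanding the integrand, the left side becomes
\begin{align}\label{eq:left}
 \sum_{A\subseteq E\subseteq[N]}\frac{(-1)^{|E|-1}}{|E|}\exp\bigl(|E|(M_A-\bar x_E)\bigr).
\end{align}
On the right side, a forest contributes zero if an element of $A$ is a root or a parent. Otherwise all elements of $A$ are leaves. Since $\relu(e^t-1)=e^{\relu(t)}-1$, the forest then contributes
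\begin{align}\label{eq:right}
 \gamma_{p,F}\prod_{\substack{a\to c\text{ in }F\\a\in A}}e^{x_c-x_a}
 \prod_{\substack{b\to c\text{ in }F\\b\notin A}}\bigl(e^{\relu(x_c-x_b)}-1\bigr).
\end{align}
Expand the last product, and let $G$ be obtained from $F$ by deleting the edges at which $-1$ is chosen. Lemma~\ref{lem:transfer} turns~\eqref{eq:left} into $f_A$, and it turns~\eqref{eq:right} into $\gamma_{p,F}\sum_G(-1)^{|F|-|G|}U_{G,A}$. By~\eqref{eq:coefficients},
\begin{align}
 (-1)^{|A|-1}f_A=\sum_Gc_{G,A}U_{G,A}.
\end{align}
Together with~\eqref{eq:telescoping}, this proves~\eqref{eq:expansion}.
\end{proof}

\section{Network size}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We count the descriptions and then give each of them one neuron.

\step{1}{Count the descriptions}
Let $G$ arise from an interval forest $F$ by deleting edges, and let $I_b$ be the interval of descendants of $b$ in $F$. The descendants of $b$ in $G$ are the elements of $I_b$ in the component of $b$. Thus each component of $G$ is an interval tree on its own vertex set.

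The components also form a noncrossing partition of $[N]$. Indeed, name the roots $r,r'$ of two components so that $r$ is not a descendant of $r'$ in $F$. Then the interval $I_{r'}$ contains the component of $r'$ and is disjoint from the component of $r$.

Let $d_N$ count the rooted forests on $[N]$ with these two properties, together with an arbitrary set of marked leaves. There are at most $d_N$ descriptions. An interval tree consists of its root, a sequence of subtrees on the left, and a sequence of subtrees on the right. The generating functions $B$ for subtrees hanging from a parent, $R$ for components, and $D(y)=\sum_{N\geq0}d_Ny^N$ therefore satisfy
\begin{align}\label{eq:gf}
 B(x)=x+\frac{x}{(1-B(x))^2},\qquad
 R(x)=\frac{x}{(1-B(x))^2},\qquad
 D(y)=1+R\bigl(yD(y)\bigr).
\end{align}
The extra $x$ in the first equation counts a marked leaf. The last equation is the usual recursion for noncrossing partitions \citep{Sp}: each vertex in the component of vertex $1$ is followed by a gap, and the gaps are filled independently.

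The series $B$ and $D$ are the increasing coefficientwise limits obtained by iterating their equations from $0$ and $1$, respectively. At $x=4/39$, the increasing map $b\mapsto x+x(1-b)^{-2}$ on $[0,1)$ fixes $1/3$. Hence $B(4/39)\leq1/3$ and $R(4/39)\leq3/13$. Since $\frac1{12}\cdot\frac{16}{13}=\frac4{39}$, all iterates for $D(1/12)$ are at most $16/13$. As $d_0=1$, it follows that
\begin{align}
 d_N\leq\tfrac3{13}\,12^N\qquad(N\geq1).
\end{align}

\step{2}{Assemble the layers}
We use the first layer of \citet{Z},
\begin{align}
 \relu(x_1),\qquad\relu(-x_1),\qquad\relu(x_i-x_1)\quad(i>1),\qquad\relu(x_i-x_j)\quad(i<j).
\end{align}
It is pairwise and has $\binom N2+N+1$ neurons. By $t=\relu(t)-\relu(-t)$, its outputs span all linear functions and all hinges $\relu(x_i-x_j)$, with integer coefficients for the coordinates and the hinges. Each function~\eqref{eq:unit} is therefore one second-layer neuron. Two more neurons $\relu(\pm\bar x_{[N]})$ supply the mean. Theorem~\ref{thm:expansion} provides rational output weights, and $h_2\leq d_N+2\leq12^N$.
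\end{proof}

\section{Why pairwise networks need exponential width}

A \emph{pair function} has the form
\begin{align}\label{eq:pair}
 g(x)=\sum_ia_ix_i+\sum_{i<j}\lambda_{ij}\max(x_i,x_j).
\end{align}
We put $\lambda_{ji}:=\lambda_{ij}$ and $\lambda_{ii}:=0$. The \emph{graph} of $g$ has the edges $ij$ with $\lambda_{ij}\ne0$. Let $\one_S$ be the indicator vector of $S$, and let $\one$ be the all-ones vector. We call $g$ \emph{balanced} if $g(\one)=0$; then $g(x+s\one)=g(x)$ for all $s\in\R$.

Theorem~\ref{thm:pairwise} follows from two lemmas. The first says that some neuron must have a graph with no small vertex cover, however many neurons there are. The second says that such a neuron stays nonlinear under a random restriction only with exponentially small probability. This overall plan is the random restriction method of circuit complexity \citep{FSS}.

\begin{lemma}[Vertex covers]\label{lem:cover}
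Suppose that
\begin{align}\label{eq:representation}
 \maxn_N=q+\sum_{k=1}^mc_k|g_k|,
\end{align}
where $q$ is a pair function and the $g_k$ are balanced pair functions. If the graph of each $g_k$ has a vertex cover with at most $t$ vertices, then $N\leq6t+2$.
\end{lemma}

\begin{proof}
Suppose that $N\geq6t+3$, and partition $[N]$ into three \emph{blocks} $T_1,T_2,T_3$, each of size at least $2t+1$. We may assume that $q$ is linear. Indeed, $2\max(x_i,x_j)=x_i+x_j+|x_i-x_j|$, and $x_i-x_j$ is balanced and has no edges.

Step~1 splits a derivative of~\eqref{eq:representation} into two functions of the order of the inputs. Step~2 evaluates them on certain signed sums of orders. Steps~3 and~4 construct three such sums that add up to zero, although their values do not.

\step{1}{Split the derivative}
Write an order of $[N]$ as a word $\pi=\pi_1\cdots\pi_N$, with \emph{chamber} $\{x:x_{\pi_1}>\cdots>x_{\pi_N}\}$. On the closed chamber, $g_k$ is linear. Let $v_k(\pi)$ be its gradient. The coordinates of $v_k(\pi)$ sum to zero. Exchanging adjacent letters $a,b$ changes $v_k(\pi)$ by a multiple of $e_a-e_b$, and the multiple is zero unless $ab$ is an edge of the graph of $g_k$.

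For a vector $v$ with coordinate sum zero, write $v(S):=\sum_{i\in S}v_i$ and put
\begin{align}
 \Psi_0(v):=v(T_1)\,1_{v(T_3)=0},\qquad \Psi_1(v):=v(T_1)\,1_{v(T_3)\ne0}.
\end{align}
Fix $\pi$ and $e\in\{0,1\}$. For each line $\R v$ with $\Psi_e(v)\ne0$, choose a \emph{test point} $y_{\R v}$ in the closed chamber with $\langle v,y_{\R v}\rangle\ne0$. With $v_k=v_k(\pi)$, define
\begin{align}\label{eq:functional}
 \Lambda_e(\pi):=\sum_{k:\ \Psi_e(v_k)\ne0}c_k\sgn\langle v_k,y_{\R v_k}\rangle\,\Psi_e(v_k).
\end{align}

This number does not depend on the test points. To see this, fix a line $\R v$. The indices with $v_k=\rho_kv$ and $\rho_k\ne0$ contribute
\begin{align}
 \Bigl(\sum_kc_k|\rho_k|\Bigr)\sgn\langle v,y_{\R v}\rangle\,\Psi_e(v).
\end{align}
If the hyperplane $v^\perp$ misses the open chamber, the sign is the same for every test point. If it meets the open chamber, then $\sum_kc_k|\rho_k|=0$, because $\maxn_N-q$ is linear there and so has no break along $v^\perp$. This is the cancellation condition used in the linear systems of \citet{R}.

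Take one generic point of the chamber as the test point for all lines. Differentiating~\eqref{eq:representation} there in direction $\one_{T_1}$ gives
\begin{align}\label{eq:split}
 \Lambda_0(\pi)+\Lambda_1(\pi)=\phi(\pi)-q(\one_{T_1}),\qquad \phi(\pi):=1_{\pi_1\in T_1}.
\end{align}
Next let $\pi$ and $\pi'$ differ by exchanging adjacent letters $a,b$ of the same block. Then $\Psi_e(v_k(\pi))=\Psi_e(v_k(\pi'))$. If this value is nonzero, neither gradient is a multiple of $e_a-e_b$. A generic point $y$ of the common wall is therefore a test point for both, and $\langle v_k(\pi),y\rangle=\langle v_k(\pi'),y\rangle$. Hence
\begin{align}\label{eq:commute}
 \Lambda_e(\pi)=\Lambda_e(\pi').
\end{align}

\step{2}{Evaluate products of large weight}
Let $\W$ be the real unital algebra generated by the letters $1,\ldots,N$, in which words with a repeated letter are zero and letters of the same block commute. It is the direct sum of the spaces $\W_S$ spanned by the words with letter set $S$. We write $Z_S$ for the component of $Z$ in $\W_S$. By~\eqref{eq:commute}, $\Lambda_0$ and $\Lambda_1$ extend to linear functionals on $\W_{[N]}$, and so does $\phi$. The \emph{mass} of an element of $\W_S$ is the sum of its coefficients.

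For $C\subseteq[N]$, let $\W^C$ be the quotient of $\W$ in which, in addition, any two letters outside $C$ commute. An element of $\W_S$ has \emph{weight at least $\omega$} if it vanishes in $\W^C$ whenever $|C\cap S|<\omega$. Taking $C=\varnothing$ shows that weight at least $1$ implies mass zero.

An \emph{$r$-product on $S$} is a product $Z=Z_1\cdots Z_n$ with $Z_l\in\W_{S_l}$ such that:
\begin{itemize}
\item the sets $S_l$ are nonempty, they partition $S$, and each is disjoint from some block;
\item $Z_l$ has weight at least $\omega_l$, for nonnegative integers with $\omega_1+\cdots+\omega_n\geq r$.
\end{itemize}

\paragraph{Claim.}
Let $Z$ be such a product on $[N]$. Suppose that $\Psi_e(v)=0$ whenever $v(T_i)=0$, and that $\sum_{l'\ne l}\omega_{l'}>t$ for every $l$ with $S_l\cap T_i\ne\varnothing$. Then $\Lambda_e(Z)=0$.

\medskip
To prove this, write each $Z_l$ as a combination of words $\pi^l$. Consider a word $\pi=\pi^1\cdots\pi^n$ and a vector $v$ with $\Psi_e(v)\ne0$. Let $l=l(v)$ be the first index with $v(S_l\cap T_i)\ne0$. As the test point take
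\begin{align}
 y_{\R v}:=\one_{S_1\cup\cdots\cup S_{l-1}\cup I},
\end{align}
where $I$ is the shortest prefix of $\pi^l$, possibly empty, for which $\langle v,y_{\R v}\rangle\ne0$. Such a prefix exists because $v$ has a nonzero coordinate in $S_l$. This point lies in the closed chamber and is the same for all nonzero multiples of $v$.

Fix $k$ and an index $l$ with $S_l\cap T_i\ne\varnothing$. Let $C$ be a vertex cover for $g_k$ with $|C|\leq t$. By assumption there is $l'\ne l$ with $|C\cap S_{l'}|<\omega_{l'}$. Fix all subwords other than $\pi^{l'}$. The coordinates of $v_k$ outside $S_{l'}$ are then fixed. Consequently, the quantity
\begin{align}\label{eq:summand}
 1_{l(v_k)=l}\,\sgn\langle v_k,y_{\R v_k}\rangle\,\Psi_e(v_k),
\end{align}
read as zero if $\Psi_e(v_k)=0$, depends on $\pi^{l'}$ only through the three sums $v_k(S_{l'}\cap T_j)$. These sums are unchanged when we exchange adjacent letters of one block, or adjacent letters outside $C$. Thus~\eqref{eq:summand} defines a linear functional on the image of $\W_{S_{l'}}$ in $\W^C$, and so it annihilates $Z_{l'}$. Summing over the other subwords, over $l$, and over $k$ proves the claim.

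\medskip
Now let $Z$ be a $(2t+1)$-product on $[N]$. It has mass zero, so~\eqref{eq:split} gives $\Lambda_0(Z)+\Lambda_1(Z)=\phi(Z)$. The first hypothesis of the claim holds for $(e,i)=(1,3)$, $(0,1)$ and $(0,2)$; the last case uses that $v$ has coordinate sum zero. If all $\omega_l\leq t$, the second hypothesis holds for every $i$. If some $\omega_l>t$, it holds for each block $T_i$ disjoint from $S_l$. In either case, at least one of $\Lambda_0(Z)$ and $\Lambda_1(Z)$ is zero.

If $\omega_l>0$ for some $l\geq2$, then $Z_l$ has mass zero. Hence $\phi(Z)=0$, and both $\Lambda_0(Z)$ and $\Lambda_1(Z)$ vanish. Otherwise $\omega_1>t$, and the claim applies to each block disjoint from $S_1$. In both cases,
\begin{align}\label{eq:evaluation}
 \Lambda_0(Z)=\begin{cases}
 \phi(Z)&\text{if }S_1\subseteq T_1\cup T_2,\\
 0&\text{if }S_1\subseteq T_2\cup T_3\text{ or }S_1\subseteq T_3\cup T_1.
 \end{cases}
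\end{align}

\step{3}{A factorization for two blocks}
For a subset $S$ of a block, put $P(S):=\prod_{a\in S}(1-a)\in\W$, and let $P_i:=P(T_i)$. Every element with constant term $1$ is invertible. For each pair of blocks $T_i,T_j$ we construct elements $A^{ij}$ and $A^{ji}$ with constant term $1$, involving only letters of $T_i\cup T_j$, such that
\begin{align}\label{eq:two-block}
\begin{gathered}
 A^{ij}P_i=A^{ji}P_j,\\
 A^{ij}_S\text{ has weight at least }|S\cap T_i|,\qquad
 A^{ji}_S\text{ has weight at least }|S\cap T_j|.
\end{gathered}
\end{align}

We use a factorization modelled on the Harder--Narasimhan recursion of \citet{Re}. The \emph{support} of an element is the family of sets on which it has a nonzero component. Put $\delta(S):=|S\cap T_j|-|S\cap T_i|$. Every element $Q$ with constant term $1$, in $\W$ or in $\W^C$, factors uniquely as $Q=XY$, where $X-1$ is supported on sets with $\delta>0$ and $Y-1$ on nonempty sets with $\delta\leq0$. Indeed, the equations
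\begin{align}
 X_S+Y_S=Q_S-\sum_{\varnothing\ne R\subsetneq S}X_RY_{S\setminus R}\qquad(S\ne\varnothing)
\end{align}
determine the components inductively. They also show that if $Q$ is supported on a family closed under disjoint unions, then so are $X$ and $Y$. Products and inverses preserve such a support condition as well.

Factor $P_iP_j^{-1}=XY$ in this way, and set $A^{ij}:=X^{-1}$ and $A^{ji}:=Y$. Only the weights remain to be checked. Fix $C$, and for $r\in\{i,j\}$ put $C_r:=T_r\cap C$ and $L_r:=T_r\setminus C$. In $\W^C$ the letters of $L_i$ and $L_j$ commute. Factoring each of the two brackets below, and then factoring $Y'X''$, gives
\begin{align}
\begin{aligned}
 P_iP_j^{-1}&=\bigl(P(C_i)P(L_j)^{-1}\bigr)\bigl(P(L_i)P(C_j)^{-1}\bigr)\\
 &=(X'Y')(X''Y'')=(X'X''')(Y'''Y'').
\end{aligned}
\end{align}
By uniqueness, $X=X'X'''$ and $Y=Y'''Y''$ in $\W^C$. The element $Y'$ is supported on subsets of $C_i\cup L_j$ with $\delta\leq0$, and $X''$ on subsets of $L_i\cup C_j$ with $\delta\geq0$. Both are therefore supported on the sets $S$ satisfying
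\begin{align}\label{eq:support}
 |S\cap L_i|\leq|S\cap C_j|,\qquad |S\cap L_j|\leq|S\cap C_i|,
\end{align}
and hence so are $X'''$ and $Y'''$. Since $X'$ involves no letter of $L_i$, the first inequality holds on the supports of $X$ and $X^{-1}$ in $\W^C$. It implies $|S\cap T_i|\leq|S\cap C|$. Since $Y''$ involves no letter of $L_j$, the second holds on the support of $Y$ in $\W^C$. It implies $|S\cap T_j|\leq|S\cap C|$. This proves~\eqref{eq:two-block}.

\step{4}{A relation among three blocks}
For each nonempty $S$, choose an index $j(S)$ maximizing $|S\cap T_j|$. Define $H\in\W$ inductively by $H_\varnothing=1$ and $(P_{j(S)}H)_S=0$, that is,
\begin{align}
 H_S=\sum_{\varnothing\ne R\subseteq S\cap T_{j(S)}}(-1)^{|R|-1}\Bigl(\prod_{a\in R}a\Bigr)H_{S\setminus R}.
\end{align}
By induction, every $H_S$ has mass $1$. Put $D^i:=P_iH$. Then $A^{ij}D^i=A^{ji}D^j$ by~\eqref{eq:two-block}, so
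\begin{align}\label{eq:relation}
 D^i_S-D^j_S=\sum_{\varnothing\ne R\subseteq S\cap(T_i\cup T_j)}
 \bigl(A^{ji}_RD^j_{S\setminus R}-A^{ij}_RD^i_{S\setminus R}\bigr).
\end{align}

We show by induction on $|S|$ that $D^i_S$ is a linear combination of $|S\cap T_i|$-products on $S$. For $S=\varnothing$ it is the empty product. Otherwise take $j=j(S)$, so that $D^j_S=0$, and let $i\ne j$. By~\eqref{eq:two-block} and the induction hypothesis, the right side of~\eqref{eq:relation} is a combination of $|S\cap T_j|$-products and $|S\cap T_i|$-products. Since $|S\cap T_j|\geq|S\cap T_i|$, this completes the induction.

Now apply~\eqref{eq:relation} to $S=[N]$ and any $i\ne j$. It expresses $\Delta_{ij}:=D^i_{[N]}-D^j_{[N]}$ as a combination of $(2t+1)$-products whose first factor has its letters in $T_i\cup T_j$. Hence~\eqref{eq:evaluation} gives
\begin{align}
 \Lambda_0(\Delta_{12})=\phi(\Delta_{12}),\qquad \Lambda_0(\Delta_{23})=\Lambda_0(\Delta_{31})=0.
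\end{align}
We have $\Delta_{12}=((P_1-1)H)_{[N]}-((P_2-1)H)_{[N]}$. All words of the first term begin in $T_1$, and all words of the second begin in $T_2$. Since each $H_S$ has mass $1$,
\begin{align}
 \phi(\Delta_{12})=\sum_{\varnothing\ne R\subseteq T_1}(-1)^{|R|}=-1.
\end{align}
This contradicts $\Delta_{12}+\Delta_{23}+\Delta_{31}=0$ and proves Lemma~\ref{lem:cover}.
\end{proof}

\paragraph{The random restriction.}
Let $\tau_1,\ldots,\tau_N$ be independent and uniform on $[0,2]$, and put
\begin{align}
 p_j:=\min(\tau_j,1),\qquad K:=\{j:\tau_j\geq1\}.
\end{align}
For a balanced pair function~\eqref{eq:pair}, define $\alpha_j(s):=a_j+\sum_{i:\,\tau_i<s}\lambda_{ij}$. Almost surely the $\tau_j$ are distinct, and then
\begin{align}
 g(p)=g(p-\one)=\sum_{j\notin K}\alpha_j(\tau_j)(\tau_j-1).
\end{align}
The coefficients $\alpha_j(\tau_j)$ take only finitely many values, and each fixed hyperplane has probability zero. Thus, almost surely,
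\begin{align}\label{eq:survival}
 g(p)=0\quad\Longleftrightarrow\quad\alpha_j(\tau_j)=0\text{ for all }j\notin K.
\end{align}

\begin{lemma}[Large matchings]\label{lem:matching}
If the graph of a balanced pair function $g$ contains a matching with $\mu$ edges, then $\Pr[g(p)=0]\leq3\exp(-2^{-17}\mu)$.
\end{lemma}

\begin{proof}
Put $\eta:=2^{-12}$. Call a vertex $j\in K$ \emph{quiet} if $\{s\in[0,1]:\alpha_j(s)\ne0\}$ has measure at most $\eta$, and \emph{loud} otherwise. Orient the matching edges. Let $X$ be the set of tails that lie in $K$ and whose partners lie outside $K$. Then $|X|$ is binomial with parameters $\mu$ and $1/4$, so Hoeffding's inequality gives
\begin{align}\label{eq:few}
 \Pr[|X|\leq\mu/8]\leq e^{-\mu/32}.
\end{align}

\step{1}{Many loud vertices}
Regard $\tau_j$ as the time at which clock $j$ rings. Let $\zeta$ be the first time at which a clock $j$ rings with $\alpha_j(\tau_j)\ne0$, with $\zeta=\infty$ if there is none. Let $n(s)$ count the $j$ with $\tau_j\geq s$ and $\alpha_j(s)\ne0$. This set of clocks is determined by the history before time $s$, and each remaining clock rings at rate $1/(2-s)$. Thus $\zeta$ has intensity $n(s)/(2-s)$ until it occurs, and
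\begin{align}
 1_{\zeta>s}\exp\Bigl(\int_0^s\frac{n(r)}{2-r}\,dr\Bigr)\qquad(0\leq s\leq1)
\end{align}
is a bounded martingale of mean $1$. By~\eqref{eq:survival}, the event $g(p)=0$ agrees almost surely with $\zeta>1$. Each loud vertex adds at least $\eta/2$ to the integral at $s=1$. Markov's inequality gives
\begin{align}\label{eq:loud}
 \Pr[g(p)=0\text{ and at least }\mu/16\text{ vertices are loud}]\leq e^{-\eta\mu/32}.
\end{align}

\step{2}{Many quiet vertices}
Let $h$ be a fixed step function on $[0,1]$, let $\beta_1,\ldots,\beta_d$ be nonzero, and let $u_1,\ldots,u_d$ be independent and uniform on $[0,1]$. Let $\theta$ be the probability that $h(s)+\sum_r\beta_r1_{u_r<s}$ vanishes outside a set of measure at most $\eta$. We claim that
\begin{align}\label{eq:one-vertex}
 \theta\leq2^{-4d}.
\end{align}
Take an independent copy $u'$ of $u$. With probability $\theta^2$ both copies have the stated property, and then $\sum_r\beta_r(1_{u_r<s}-1_{u'_r<s})$ vanishes outside a set of measure at most $2\eta$. This function almost surely jumps at $2d$ distinct points, which cut $[0,1]$ into $2d+1$ gaps. It is nonzero on at least one gap from each of the pairs $(1,2),\ldots,(2d-1,2d)$. So one of $2^d$ specified collections of $d$ gaps has total length at most $2\eta$.

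The gap lengths are exchangeable. For each collection, this event therefore has the same probability as the event that at least $d$ of the $2d$ points lie in $[0,2\eta]$. Hence
\begin{align}
 \theta^2\leq2^d\binom{2d}d(2\eta)^d\leq(16\eta)^d=2^{-8d},
\end{align}
which proves~\eqref{eq:one-vertex}.

Now condition on $K$. The times outside $K$ are independent and uniform on $[0,1]$. Fix $\{j_1,\ldots,j_n\}\subseteq X$. For $l=1,\ldots,n$ in turn, reveal the times of those neighbours of $j_l$ outside $K$ that have not yet been revealed, and let $d_l$ be their number. This decides whether $j_l$ is quiet. By~\eqref{eq:one-vertex}, it is quiet with conditional probability at most $2^{-4d_l}$. All $n$ matching partners are revealed in this process, so $\sum_ld_l\geq n$. Thus $j_1,\ldots,j_n$ are all quiet with probability at most $2^{-4n}$. A union bound over the subsets of $X$ gives
\begin{align}\label{eq:quiet}
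 \Pr[\text{at least half of }X\text{ is quiet}\mid K]\leq2^{|X|}\,2^{-2|X|}=2^{-|X|}.
\end{align}

If $|X|>\mu/8$, then either at least half of $X$ is quiet or at least $\mu/16$ vertices are loud. By~\eqref{eq:few}, \eqref{eq:loud} and~\eqref{eq:quiet},
\[
 \Pr[g(p)=0]\leq e^{-\mu/32}+e^{-\eta\mu/32}+2^{-\mu/8}\leq3\exp(-2^{-17}\mu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairwise}]
For $N<24$ the bound follows from $h_2\geq1$. Assume $\mu:=\lfloor N/24\rfloor\geq1$.

\step{1}{Pass to pair functions}
For all but finitely many $s\in\R$, every preactivation of the network that vanishes at $s\one$ also vanishes at $s'\one$ for all $s'$ near $s$. Fix such an $s$. A first-layer preactivation vanishing at $s\one$ has bias zero and coefficient sum zero. As it reads at most two inputs, it is a multiple of some $x_i-x_j$. All other first-layer neurons are affine near $s\one$.

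Hence, for small $x$, each second-layer preactivation at $s\one+x$ is a constant plus a pair function $g_k(x)$. If the constant is nonzero, the outer ReLU acts locally as the identity or as zero. If the constant is zero, then $g_k$ is balanced by the choice of $s$, and $\relu(g_k)=(g_k+|g_k|)/2$. Subtracting the value of the network at $s\one$ gives an identity~\eqref{eq:representation} with $m\leq h_2$ for small $x$. By homogeneity it holds for all $x$.

\step{2}{Restrict}
Suppose that $m<\frac16\exp(2^{-17}\mu)$. We have $\Pr[|K|\geq N/2]\geq1/2$. By Lemma~\ref{lem:matching} and a union bound, there is an outcome in which $|K|\geq N/2$, the equivalence~\eqref{eq:survival} holds for every $g_k$, and $g_k(p)\ne0$ whenever the graph of $g_k$ has a matching with $\mu$ edges.

For a pair function $g$ and small $y$ supported on $K$, we have $g(p+y)=g(p)+g^K(y)$. Here $g^K$ is a pair function on $K$ whose graph is the induced subgraph. Moreover, $\maxn_N(p+y)=1+\max_{j\in K}y_j$. If $g_k(p)\ne0$, then $|g_k(p+y)|-|g_k(p)|=\pm g_k^K(y)$ with a fixed sign. We obtain, first for small $y$ and then by homogeneity for all $y\in\R^K$,
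\begin{align}
 \max_{j\in K}y_j=q'(y)+\sum_{k:\ g_k(p)=0}c_k|g_k^K(y)|,
\end{align}
where $q'$ is a pair function. Each $g_k^K$ in the sum is balanced, because $g_k^K(\one_K)=g_k(\one)-\sum_{j\notin K}\alpha_j(\tau_j)=0$ by~\eqref{eq:survival}. The endpoints of a maximal matching give it a vertex cover of size at most $2\mu-2$. Lemma~\ref{lem:cover} now yields $|K|\leq12\mu-10<N/2$, a contradiction. This proves the lower bound, and Theorem~\ref{thm:main} supplies the upper bound in the last assertion.
\end{proof}

\section{Why every second layer must grow}

For an arbitrary first layer, we evaluate gradients at points whose coordinates have widely separated sizes. At these points the state of each first-layer neuron depends on the sign of at most one coordinate.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $m:=h_2$. For $\varepsilon\in\{-1,1\}^N$ and small $\delta>0$, let $x(\varepsilon):=(\varepsilon_1\delta,\varepsilon_2\delta^2,\ldots,\varepsilon_N\delta^N)$.

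\step{1}{Describe the gradients}
A nonzero affine function is nonzero at $x(\varepsilon)$ for all small $\delta$. Its sign is that of its bias, if the bias is nonzero. Otherwise it is $\varepsilon_i$ times the sign of its first nonzero coefficient, where $i$ is the index of that coefficient. Thus the activation indicator of each first-layer neuron is an affine function of $\varepsilon$. The gradient at $x(\varepsilon)$ of the $k$th second-layer preactivation is therefore $A_k(\varepsilon)$, for an affine map $A_k:\R^N\to\R^N$.

Near $x(\varepsilon)$, this preactivation equals an affine function that does not depend on $\delta$. For small $\delta$, that function is either identically zero or nonzero at $x(\varepsilon)$. Hence there are $s(\varepsilon)\in\{0,1\}^m$ with
\begin{align}\label{eq:gradient}
 \nabla\maxn_N(x(\varepsilon))=\sum_{k=1}^ms_k(\varepsilon)\,(w_3)_k\,A_k(\varepsilon).
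\end{align}
The left side equals $e_i$ on the subcube $Q_i:=\{\varepsilon:\varepsilon_1=\cdots=\varepsilon_{i-1}=-1,\ \varepsilon_i=1\}$.

\step{2}{Count dimensions}
Let $s^i$ be a most frequent value of $s(\varepsilon)$ on $Q_i$, and put $B_i:=\sum_ks^i_k(w_3)_kA_k$. By~\eqref{eq:gradient}, the affine map $B_i$ equals $e_i$ on at least a $2^{-m}$ fraction of $Q_i$. A system of affine equations of rank $r$ holds on at most a $2^{-r}$ fraction of a cube, since $r$ coordinates are determined by the others (an observation used by \citealp{O}). Thus the linear part of $B_i$ has rank at most $m$ on the coordinates $i+1,\ldots,N$. Allowing for coordinate $i$ and the constant term, the values of $B_i$ on $Q_i\cup\cdots\cup Q_N$ span a space $V_i$ of dimension at most $m+2$.

Let $I$ be the set of indices $i$ for which $B_i$ is not in the span of $B_1,\ldots,B_{i-1}$. All $B_i$ lie in the span of $A_1,\ldots,A_m$, so $|I|\leq m$. Each $B_j$ is a linear combination of the $B_i$ with $i\in I$ and $i\leq j$. Evaluating this combination at a point of $Q_j$ where $B_j$ equals $e_j$ shows that $e_j\in\sum_{i\in I}V_i$. Therefore $N\leq m(m+2)$, that is, $m\geq\sqrt{N+1}-1$.
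\end{proof}

\section{Conclusion}

The maximum of $N$ inputs has an exact representation of widths $\binom N2+N+1$ and at most $12^N$. For pairwise networks this is optimal up to the base of the exponential, and no increase of the first width helps. We have not determined the best base. For arbitrary first layers, our results place the least $h_2$ between $\sqrt{N+1}-1$ and $12^N$, and we do not know whether polynomial size is possible. By Theorem~\ref{thm:pairwise}, a construction of subexponential size would need first-layer neurons that read at least three inputs.

\end{document}
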